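\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{On the price of simultaneous learning in misspecified convex optimization and monotone variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a decision problem whose parameter is computed in parallel by solving a convex learning problem. If the learning problem is strongly convex, the standard sublinear rates are known to survive. We determine the optimal rate when it is merely convex, among all schemes that access the decision problem at their published estimates and must remain accurate at every round. For smooth convex problems, monotone variational inequalities and nonsmooth convex problems, the rates $k^{-2}$, $k^{-1}$ and $k^{-1/2}$ become $(k\ln k)^{-2/3}$, $(k\ln k)^{-1/2}$ and $(k\ln k)^{-1/3}$. In a cascade of $m$ problems, each further level multiplies the time needed for accuracy $\eps$ by $1/\eps$, so the optimal smooth rate is $(k\ln k)^{-2/(2m-1)}$. A single-loop scheme attains these rates. No faster rate is attainable, even by centralized randomized schemes with instance-dependent constants. We also find the exact growth condition under which learning is free: in the three settings, the loss must grow at least like the third, fourth and sixth power of the distance to its minimizer. Finally, the standard joint gradient scheme has the exact rate $k^{-1/2^{m-1}}$, so its running time is doubly exponential in the depth.
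\end{abstract}

\section{Introduction}
Rate statements for first-order methods usually presume that the problem stays fixed while it is being solved. This fails when its data are the output of another computation that is still running. Ahmadi and Shanbhag~\cite{AS} modeled this situation by a learning problem and a misspecified decision problem,
\[
\theta^*\in\operatorname*{argmin}_{\theta\in\Theta} g(\theta),\qquad
x^*\in\operatorname*{argmin}_{x\in X} f(x;\theta^*),
\]
where the second problem may also be a monotone variational inequality. Their schemes update $\theta_k$ and $x_k$ together, with $\theta_k$ standing in for $\theta^*$. For strongly convex $g$, they showed that the gradient and subgradient methods keep their rates $O(1/k)$ and $O(1/\sqrt k)$. They also asked how learning affects accelerated methods.

\medskip\noindent{\bf Pipelines and acyclic games:} Learning problems are often degenerate, and they often come in stages. A fitted demand model feeds a capacity plan, which in turn feeds a dispatch decision. This leads to a \emph{cascade} of depth $m\ge2$,
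\begin{equation}\tag{$\mathcal C_m$}
z^i\in\operatorname*{argmin}_{x\in Z_i} f_i(x;p^i),\qquad p^i=(z^1,\dots,z^{i-1}),\qquad i=1,\dots,m.
\end{equation}
The problem of~\cite{AS} is the case $m=2$. The solutions of $(\mathcal C_m)$ are also the Nash equilibria of a convex game in which each player is affected only by earlier players.

Without a growth condition, no first-order method approaches $\theta^*$ at a uniform rate~\cite{Nes}. We therefore judge a profile by its \emph{gap}, the largest suboptimality of any level given the current values of the earlier ones. Our question is how fast a simultaneous scheme can drive the gap of its current profile to zero.

\subsection{Alternate and related avenues}
\paragraph{A sequential approach:} If a horizon $K$ is known, one can spend $K/m$ rounds on each level in turn. For smooth problems the gap at round $K$ is then $O(m^2/K^2)$. However, the profile has no guarantee before that round, and refining the first level afterwards invalidates the others. Simultaneous schemes were introduced to avoid these two defects. Our results show what avoiding them costs.

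\paragraph{Joint schemes with a fast learner:} The framework of~\cite{AS} has counterparts for stochastic problems~\cite{JS}, online convex optimization~\cite{HK}, conic programs~\cite{AAS}, saddle-point problems~\cite{AY} and nonlinearly constrained variational inequalities~\cite{Dey}. Their rates rely on strongly convex learning or on a prescribed decay of the learning error. For learning problems with several solutions, \cite{AY} obtains $O(1/\sqrt K)$ for a pessimistic reformulation with a structured coupling. We know of no earlier lower bound that quantifies the cost of learning for all simultaneous schemes.

\paragraph{Tracking a moving problem:} Madden, Becker and Dall'Anese~\cite{MBD} give tight tracking bounds for strongly convex functions. Besbes, Gur and Zeevi~\cite{BGZ} show that the average regret in noisy convex optimization scales as the cube root of the drift, which parallels our nonsmooth exponent for $m=2$. In these works the drift is exogenous. In a cascade the scheme creates the drift, and each level amplifies it. We control this by separating time scales, an idea familiar from stochastic approximation~\cite{Bor}.

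\paragraph{Lower bounds:} Requiring accuracy at every round is known to have a cost in zero-sum games with bandit feedback~\cite{Fie} and in gradient-norm minimization~\cite{VG}. Asymptotic lower bounds for single-level problems are studied in~\cite{HJ}, and doubly exponential bounds for regularized dynamics in potential games appear in~\cite{APPS}. Our construction adapts the chain functions of~\cite{NY,Nes}, shift operators as in~\cite{PR}, and the flattening used against randomized methods in~\cite{WS}. Its winding geometry is related to the hard fixed-point problems of~\cite{HPV} and to Nesterov's Chebyshev--Rosenbrock functions~\cite{GO}.

\subsection{Contributions and outline}
Let $\Pi_Z$ denote the projection onto $Z$. With Lipschitz constants normalized to one, the basic scheme of~\cite{AS} reads as follows for a cascade.

\begin{algorithm}[{\bf Joint gradient scheme}]\label{alg:joint}
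Given $z_1$, for $k\ge1$ and $i=1,\dots,m$ let
\[
z^i_{k+1}:=\Pi_{Z_i}\big(z^i_k-\nabla_x f_i(z^i_k;p^i_k)\big).
\]
\end{algorithm}

Our contributions are the following, and Table~\ref{tab} summarizes the rates.

\medskip\noindent{\bf (i) Rate statements:} Section~\ref{sec:upper} gives a single-loop scheme that attains the rates of Table~\ref{tab} for merely convex learning (Theorem~\ref{thm:upper}). It also gives faster rates when $g$ grows like the $r$th power of the distance to $\theta^*$ (Theorem~\ref{thm:growth}).

\medskip\noindent{\bf (ii) Lower bounds:} Section~\ref{sec:lower} contains the main result, Theorem~\ref{thm:lower}. No simultaneous scheme improves the rates of Table~\ref{tab}, including their logarithms. In particular, the accelerated rate is lost, and the time to reach and keep accuracy $\eps$ is exponential in the depth. Theorem~\ref{thm:threshold} shows that the growth thresholds in the last column are exact.

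\medskip\noindent{\bf (iii) The joint gradient scheme:} Section~\ref{sec:joint} shows that the worst-case rate of Algorithm~\ref{alg:joint} is exactly $k^{-1/2^{m-1}}$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
Decision problem & No learning & $m=2$ & Depth $m$ & Learning is free ($m=2$)\\\hline
smooth convex & $k^{-2}$ & $(k\ln k)^{-2/3}$ & $(k\ln k)^{-2/(2m-1)}$ & iff $r\le3$\\
monotone VI & $k^{-1}$ & $(k\ln k)^{-1/2}$ & $(k\ln k)^{-1/m}$ & iff $r\le4$\\
nonsmooth convex & $k^{-1/2}$ & $(k\ln k)^{-1/3}$ & $(k\ln k)^{-1/(m+1)}$ & iff $r\le6$\\\hline
\end{tabular}
\caption{Optimal rates. The rates without learning are classical~\cite{NY,Nes,Nem}.}\label{tab}
\end{table}

\section{Simultaneous schemes and their rates}\label{sec:upper}
We first fix the problem classes and the schemes under study. We then analyze one level under a slowly moving parameter and assemble the levels.

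\subsection{Problem classes and schemes}
\begin{assumption}\label{ass}
Each $Z_i$ is a closed convex subset of the unit ball of a Hilbert space $H_i$, and $0\in Z_i$. Each level has an oracle $G_i(x;p)$, defined for $x\in H_i$ and $p\in Z_1\times\dots\times Z_{i-1}$. Levels $1,\dots,m-1$ are of type {\rm(S)} below, and level $m$ is of any of the three types.
\begin{itemize}
\item[\rm(S)] $f_i(\cdot;p)$ is convex and differentiable, and $G_i=\nabla_xf_i$ satisfies
\begin{equation}\label{lip}
\|G_i(x;p)-G_i(x';p')\|\le\|x-x'\|+\|p-p'\|.
\end{equation}
\item[\rm(V)] The problem is ${\rm VI}(Z_i,G_i(\cdot;p))$, where $G_i(\cdot;p)$ is monotone and \eqref{lip} holds.
\item[\rm(N)] $f_i(\cdot;p)$ is convex, $G_i(x;p)$ is a subgradient of norm at most one, and $|f_i(x;p)-f_i(x;p')|\le\|p-p'\|$.
\end{itemize}
\end{assumption}

Products carry the Euclidean norm. Let $\Gamma_i(x,u;p)=f_i(x;p)-f_i(u;p)$ for types (S) and (N), and let $\Gamma_i(x,u;p)=\ip{G_i(u;p)}{x-u}$ for type (V). Define
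\[
\gap_i(z)=\sup_{u\in Z_i}\Gamma_i(z^i,u;p^i),\qquad \gap(z)=\max_i\gap_i(z).
\]
The gap is nonnegative and vanishes exactly at solutions. For all three types,
\begin{equation}\label{drift}
|\Gamma_i(x,u;p)-\Gamma_i(x,u;p')|\le2\|p-p'\|\qquad\text{for }x,u\in Z_i.
\end{equation}
We assign the exponents $\frac12$, $1$ and $2$ to types (S), (V) and (N). If $\alpha$ is the exponent of level $m$, solving that level alone takes on the order of $\eps^{-\alpha}$ queries. Throughout,
\[
q:=m-1+\alpha\ \ge\ \tfrac32 .
\]

\begin{definition}[{\bf Simultaneous scheme}]
In each round $k=1,2,\dots$, a simultaneous scheme first publishes a profile $z_k\in Z_1\times\dots\times Z_m$. It then makes at most two queries per level. A query to level $i$ consists of a point $y\in Z_i$ and a published parameter $p^i_t$ with $t\le k$. It returns $G_i(y;p^i_t)$, together with the function value if there is one. Every choice may depend measurably on a random seed and on all previous answers from all levels.
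\end{definition}

All the schemes of~\cite{AS} are of this form, with or without averaging of the decisions.

\subsection{Tracking a moving parameter}
Consider one level and drop the index $i$. All levels publish $0$ in rounds 1 and 2, so $G(0;0)$ is available. The next scheme combines exponential averaging with an accelerated step~\cite{AT}, an extragradient step~\cite{Kor,Nem} or a subgradient step.

\begin{algorithm}[{\bf Tracking scheme}]\label{alg:track}
Given $\eps_k,\tau_k\in(0,1]$, let $\gamma_k=\tau_k/\eps_k$ and $x_3=v_3=\Pi_Z(-G(0;0))$. For $k\ge3$ let
\[
v_{k+1}:=\Pi_Z(v_k-\gamma_kd_k),\qquad x_{k+1}:=(1-\tau_k)x_k+\tau_kw_k,
\]
where, according to the type,
\begin{align*}
&y_k:=(1-\tau_k)x_k+\tau_kv_k,\quad d_k:=G(y_k;p_k),\quad w_k:=v_{k+1};\tag{S}\\
&w_k:=\Pi_Z(v_k-\gamma_kG(v_k;p_k)),\quad d_k:=G(w_k;p_k);\tag{V}\\
&w_k:=v_k,\quad d_k:=G(v_k;p_k).\tag{N}
\end{align*}
\end{algorithm}

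\begin{lemma}\label{lem:track}
Let $\alpha'$ be the exponent of the level. Suppose that for all $k\ge3$,
\[
\tau_k\le\eps_k^{\alpha'},\qquad (1-\tfrac34\tau_k)\eps_k\le\eps_{k+1}\le\eps_k,\qquad \|p_{k+1}-p_k\|\le A\tau_k\eps_k .
\]
Then $\|x_{k+1}-x_k\|\le2\tau_k$ and $\sup_{u\in Z}\Gamma(x_k,u;p_k)\le C\eps_k$ for all $k\ge3$, where $C=\max\{7\sqrt m/\eps_3,\ 10+8A\}$.
\end{lemma}
\begin{proof}
The first claim is immediate. Fix $u\in Z$, omit the index $k$ and the parameter $p_k$, and mark the next iterates by $+$. The projection inequality gives
\begin{equation}\label{proj}
\tau\ip d{v^+-u}\le\tfrac\eps2\big(\|v-u\|^2-\|v^+-u\|^2-\|v^+-v\|^2\big).
\end{equation}
We claim that for each type
\begin{equation}\label{step}
\Gamma(x^+,u)\le(1-\tau)\Gamma(x,u)+\tau\ip d{v^+-u}+\tfrac\eps2\|v^+-v\|^2+\tfrac12\tau\eps.
\end{equation}
For (S), we have $x^+-y=\tau(v^+-v)$, so
$f(x^+)\le f(y)+\ip d{x^+-y}+\frac{\tau^2}2\|v^+-v\|^2$.
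Convexity and $\tau^2\le\eps$ then give \eqref{step}.

For the other two types, convexity or monotonicity gives
$\Gamma(x^+,u)\le(1-\tau)\Gamma(x,u)+\tau\ip d{w-u}$,
and it remains to bound $\tau\ip d{w-v^+}$. For (N), this is at most $\frac{\tau^2}{2\eps}+\frac\eps2\|v^+-v\|^2$, and $\tau\le\eps^2$. For (V), we have $\gamma\le1$, so the projection defining $w$ and \eqref{lip} yield
\[
\gamma\ip d{w-v^+}\le\ip{v-w}{w-v^+}+\|v-w\|\|w-v^+\|\le\tfrac12\|v-v^+\|^2.
\]
This proves \eqref{step}.

Let $E_k=\Gamma(x_k,u;p_k)+\frac{\eps_k}2\|v_k-u\|^2$. By \eqref{drift}--\eqref{step} and $\|v_k-u\|\le2$,
\[
E_{k+1}\le(1-\tau_k)E_k+(\tfrac52+2A)\tau_k\eps_k .
\]
Hence $E_k\le C\eps_k$ implies $E_{k+1}\le C(1-\frac34\tau_k)\eps_k\le C\eps_{k+1}$.

It remains to start the induction. The definition of $x_3$ gives $\ip{G(0;0)}{x_3-u}\le1$. By \eqref{lip}, $\Gamma(x_3,u;p_3)\le1+2(1+\sqrt m)$ for types (S) and (V), while $\Gamma\le2$ for type (N). Thus $E_3\le7\sqrt m\le C\eps_3$.
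\end{proof}

\subsection{Merely convex learning}
Lemma~\ref{lem:track} asks each level to move more slowly than the next by a factor $\eps_k$. The first level should therefore move as slowly as possible. It runs the projected gradient method privately,
\[
\theta_1=0,\qquad\theta_{k+1}=\Pi_{Z_1}(\theta_k-\nabla f_1(\theta_k)),
\]
and publishes a sliding average on the time scale $\ln\ln k$:
\begin{equation}\label{avg}
z^1_k:=\frac1{\ln(4/3)}\int_{k^{3/4}}^k\theta_{\lfloor t\rfloor}\frac{dt}{t\ln t},\qquad k\ge3.
\end{equation}

\begin{theorem}[{\bf Rate under merely convex learning}]\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\eps_k=(k\ln k)^{-1/q}$. Let level 1 publish \eqref{avg}. Let each level $i\ge2$ publish the iterate $x_k$ of Algorithm~\ref{alg:track} with $\tau_k=\eps_k^{q+1-i}$. Then
\[
\gap(z_k)\le66\sqrt m\,(k\ln k)^{-1/q}\qquad\text{for all }k\ge3.
\]
\end{theorem}
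\begin{proof}
The weights in \eqref{avg} have total mass one. The standard bound $f_1(\theta_j)-\min_{Z_1}f_1\le\frac1{2(j-1)}$ and convexity give $\gap_1(z_k)\le\frac32k^{-3/4}$. This is at most $4\eps_k$ because $q\ge\frac32$.

In the variable $\ln\ln t$, the average is taken over a window of fixed length $\ln(4/3)$, which advances by at most $1/(k\ln k)$ in round $k$. Hence $\|z^1_{k+1}-z^1_k\|\le7\eps_k^q$. A level $j\ge2$ moves by at most $2\eps_k^{q+1-j}$. So the parameter of level $i$ moves by at most $7\sqrt m\,\tau_k\eps_k$.

The condition $\tau_k\le\eps_k^{\alpha'}$ holds with equality at level $m$. At the other levels it follows from $q+1-i\ge\frac32$. Finally, since $e^y\ge ey$,
\[
\tau_k\ge\eps_k^{q-1}\ge\frac{k^{1/q}}{k\ln k}\ge\frac e{qk},\qquad
1-\frac{\eps_{k+1}}{\eps_k}\le\frac2{qk}\le\frac34\tau_k .
\]
Lemma~\ref{lem:track} now applies with $A=7\sqrt m$ and $\eps_3\ge0.45$.
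\end{proof}

In a game, a player may observe only its own gradient at the profile actually played. This restriction costs at most the logarithm.

\begin{corollary}[{\bf Uncoupled gradient feedback}]\label{cor:game}
Let all levels be of type {\rm(S)} and let $\eps_k=k^{-1/q}$. Let every level $i\ge1$ run Algorithm~\ref{alg:track} with $\tau_k=\eps_k^{q+1-i}$ and publish its query point $y_k$. Then $\gap(z_k)=O(\sqrt m\,k^{-2/(2m-1)})$.
\end{corollary}
\begin{proof}
We have $\|y_{k+1}-y_k\|\le4\tau_k$ and $1-\eps_{k+1}/\eps_k\le1/(qk)\le\frac23\tau_k$. Write $f=f_i(\cdot;p^i_k)$ and $f^*=\min_{Z_i}f$. Lemma~\ref{lem:track} gives $f(x_k)-f^*=O(\sqrt m\,\eps_k)$.

For $k>3$ we have $y_k-x_k=\lambda_k(x_k-x_{k-1})$ with $\lambda_k=\tau_k(1-\tau_{k-1})/\tau_{k-1}\in[0,1]$. Smoothness gives $\ip{\nabla f(x_k)}{x_k-x_{k-1}}\le f(x_k)-f^*+2\tau_{k-1}^2$. Using it once more, $f(y_k)-f^*\le2(f(x_k)-f^*)+4\eps_{k-1}$.
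\end{proof}

\subsection{Learning under a growth condition}
The following condition interpolates between strongly convex and merely convex learning.

\begin{assumption}\label{ass:growth}
For known $r>2$ and $\lambda>0$, and some $\theta^*\in Z_1$, we have $f_1(\theta)-f_1(\theta^*)\ge\lambda\|\theta-\theta^*\|^r$ on $Z_1$.
\end{assumption}

\begin{theorem}[{\bf Rate under growth}]\label{thm:growth}
Under Assumptions~\ref{ass} and~\ref{ass:growth}, there is a simultaneous scheme with $\gap(z_k)\le Ck^{-b}$ for all $k\ge3$, where $C$ depends only on $m,r,\lambda$ and
\[
b=\begin{cases}1/(q-1),& r\le2q,\\ r/((r-2)q),& r>2q.\end{cases}
\]
\end{theorem}
\begin{proof}
Put $\beta=2/(r-2)$, so that $b=\min\{(1+\beta)/q,\ 1/(q-1)\}\le2$. The learner uses the usual restart strategy~\cite{RA}. Started within distance $d\le1$ of $\theta^*$, the accelerated projected gradient method has error $O(d^2/n^2)$ after $n$ steps~\cite{Nes}. So $O(d^{1-r/2})$ steps reduce the error to $\lambda(d/2)^r$ and the distance to $d/2$.

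Let $\theta_k$ be the output of the last stage completed before round $k$, or $\Pi_{Z_1}(-\nabla f_1(0))$ if there is none. Then $\|\theta_k-\theta^*\|=O(k^{-\beta})$, and the error of $\theta_k$ is $O(k^{-r\beta})=O(k^{-2})$. Publish
\[
z^1_k=\frac1{\ln(3/2)}\int_{2k/3}^k\theta_{\lfloor t\rfloor}\frac{dt}t .
\]
This has gap $O(k^{-2})$ and moves by $O(k^{-1-\beta})=O(k^{-bq})$ per round.

Run the other levels as in Theorem~\ref{thm:upper}, but with $\eps_k=\min\{1,(4/k)^b\}$. Then $\tau_k\ge\min\{1,4/k\}$ and $1-\eps_{k+1}/\eps_k\le2/k\le\frac34\tau_k$, so Lemma~\ref{lem:track} applies.
\end{proof}

\noindent{\bf Remark:} For $m=2$ and $r\le2q$, the rate is $k^{-1/\alpha}$, the optimal rate when $\theta^*$ is known. The values of $2q$ for the three types are $3$, $4$ and $6$.

\section{Lower bounds for simultaneous schemes}\label{sec:lower}
The hard cascade has three parts. The first level hides its solution for $K$ rounds, so the estimate must travel a long way when the permitted gap is already small. The intermediate levels turn this journey into a winding path through many \emph{gates}. The last level penalizes jumps along the path, and at each gate it poses a fresh hard problem, which we call a \emph{lock}. At accuracy $h$ there are about $h^{1-m}$ gates per unit of travel, and each lock takes about $h^{-\alpha}$ rounds to open.

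\subsection{Gates}
Let $n=m-1$, $0<h\le\frac14$ and $\Lambda_h(t)=h\sin(\pi t/h)$. Call $s\in\mathbb R\times[-1,1]^{n-1}$ \emph{admissible} if
\[
|\Lambda_h(s_i)|-s_{i+1}\Lambda_h(s_i)\le h/100\qquad\text{for }1\le i<n.
\]
This says that $s_{i+1}$ minimizes $x\mapsto-x\Lambda_h(s_i)$ on $[-1,1]$ up to an error $h/100$.

A \emph{node} is a point $\nu\in(h\mathbb Z)^n$ with $|\nu_i|\le\frac14$ for $i\ge2$. Its \emph{gate} is the cube $\|s-\nu\|_\infty\le h/10$. Define signs by $o_1=1$ and $o_{i+1}=(-1)^{\nu_i/h}o_i$. For $s$ outside the gate, let $i$ be the first index with $|s_i-\nu_i|>h/10$. We say that $s$ is \emph{before} $\nu$ if $o_i(s_i-\nu_i)<0$, and \emph{beyond} $\nu$ otherwise.

\begin{lemma}\label{lem:gate}
{\rm(a)} If $s,s'$ are admissible and $\|s-s'\|_\infty\le h/20$, then they cannot lie one before and one beyond the same node.

{\rm(b)} The nodes can be linearly ordered so that, whenever $\nu$ precedes $\nu'$, every admissible $s$ with $\|s-\nu'\|_\infty<h/2$ is beyond $\nu$.
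\end{lemma}
\begin{proof}
If $|t-\nu_i|\le h/2$, then $|\Lambda_h(t)|\ge2|t-\nu_i|$ and $\sgn\Lambda_h(t)=(-1)^{\nu_i/h}\sgn(t-\nu_i)$.

(a) Suppose both points lie outside the gate, with first indices $i\le i'$ for $s$ and $s'$. Then $s'_i-\nu_i$ has the sign of $s_i-\nu_i$ and modulus greater than $h/20$. This settles the case $i'=i$.

If $i'>i$, then $|s_i'-\nu_i|\le h/10$ and $|\Lambda_h(s'_i)|\ge h/10$. Admissibility gives $s'_{i+1}\sgn\Lambda_h(s'_i)\ge0.9$. Since $|\nu_{i+1}|\le\frac14$, we get $i'=i+1$ and
\[
o_{i+1}\sgn(s'_{i+1}-\nu_{i+1})=o_{i+1}\sgn\Lambda_h(s'_i)=o_i\sgn(s_i-\nu_i).
\]

(b) Let $i$ be the first index at which $\nu$ and $\nu'$ differ. The sign $o_i$ is the same for both, and we let $\nu$ precede $\nu'$ if $o_i(\nu'_i-\nu_i)>0$. This is a lexicographic order, hence linear.

For $s$ as in the statement and $l<n$, we have $|s_{l+1}|\le\frac12$. Hence $|\Lambda_h(s_l)|\le h/50$ and $|s_l-\nu'_l|\le h/100$. So $i$ is the first index with $|s_i-\nu_i|>h/10$, and $o_i(s_i-\nu_i)>0$.
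\end{proof}

\subsection{Locks}
A lock of length $N\ge1$ consists of orthonormal vectors $e_0,\dots,e_N$ and a \emph{load} $a\ge0$. We write $x_l=\ip{e_l}x$. Consider finitely many mutually orthogonal locks and a small number $\eta>0$. For each type we define one problem on the unit ball:
\begin{align*}
f(x)&=\sum_{\rm locks}\Big[\tfrac12\big(\tfrac{x_0}{\sqrt N}-x_1-2\eta\big)_+^2+\tfrac12\sum_{l=2}^N(x_{l-1}-x_l-2\eta)_+^2-ax_0\Big],\tag{S}\\
G(x)&=x-T(x)-\sum_{\rm locks}ae_0,\tag{V}\\
f(x)&=\max\Big\{0,\ \max_{\rm locks}\ \max_{0\le l\le N}\big(a-x_l-3(l+1)\eta\big)\Big\}.\tag{N}
\end{align*}
In (V), with $\hat x_l=\sgn(x_l)(|x_l|-\eta)_+$,
\[
T(x)=\sum_{\rm locks}\Big[\frac{N\hat x_0+\sqrt N\hat x_N}{N+1}\Big(e_0+\frac{e_1}{\sqrt N}\Big)+\sum_{l=2}^N\hat x_{l-1}e_l\Big].
\]
The first term projects $(\hat x_0,\hat x_N)$ orthogonally onto the line through $(1,N^{-1/2})$. Thus $T$ is nonexpansive and $G$ is monotone. In (N), the oracle returns the gradient of the first maximal term in a fixed order.

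The gradient in (S), the map in (V) and the function in (N) are Lipschitz with constants $4$, $2$ and $1$, however many locks there are. Below, $o(1)$ denotes an error that tends to zero with $\eta$, uniformly in $x$ and in the ambient dimension.

\begin{lemma}\label{lem:lock}
{\rm(a)} If $|x_l|\le\eta$ for all $l\ge l_0$ in some lock, then the answer of the oracle at $x$ is unchanged when its vectors $e_l$ with $l>l_0$ are replaced by zero. If moreover $l_0=0$ and $a=0$, then $e_0$ may be replaced too.

{\rm(b)} Suppose that exactly one lock has positive load, and that $2a\le(N+1)^{-1/\alpha'}$ for this lock, where $\alpha'$ is the exponent of the type. If $|x_N|\le\eta$, then the gap of $x$ is at least $a/10-o(1)$. For type {\rm(S)}, the gap is at least $a/5-o(1)$ whenever $x_l\le1/(4\sqrt N)$ for some $l\ge1$.
\end{lemma}
\begin{proof}
(a) In (S) and (V), the terms involving these vectors vanish before and after the replacement. In (N), they are strictly smaller than the term with index $l_0$. If also $l_0=0$ and $a=0$, every term of the lock vanishes in (S) and (V) and is negative in (N).

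(b) The formulas converge uniformly as $\eta\to0$, so it suffices to treat $\eta=0$. Let $u=2^{-1/2}(e_0+N^{-1/2}\sum_{l\ge1}e_l)$, which is a unit vector.

For (S), we have $f(u)=-a/\sqrt2$. If $x_l\le1/(4\sqrt N)$, then telescoping and the Cauchy--Schwarz inequality give
\[
f(x)\ge\frac{(x_0-1/4)_+^2}{2N^2}-ax_0\ge-\frac a4-\frac{a^2N^2}2\ge-\frac a2 .
\]
So the gap is at least $a/5$.

For (V), the map $T$ is now linear, has norm at most one and fixes $u$. Its adjoint therefore fixes $u$ as well. If $x_N=0$, then
\[
\ip{x-Tx}x\ge\tfrac12(\|x\|^2-\|Tx\|^2)\ge\frac{x_0^2}{2(N+1)}.
\]
Testing at the midpoint of $x$ and $u$ gives
\[
\Big\langle G\Big(\frac{x+u}2\Big),\frac{x-u}2\Big\rangle\ge\frac{x_0^2}{8(N+1)}-\frac{ax_0}2+\frac a{2\sqrt2}\ge\frac a{2\sqrt2}-\frac{a^2(N+1)}2\ge\frac a{10}.
\]

For (N), the function vanishes at the feasible point $a\sum_le_l$, while $f(x)\ge a$ if $x_N=0$.
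\end{proof}

\subsection{The hard cascade}
The next proposition contains the whole construction. Both optimality statements will follow by choosing its parameters.

\begin{proposition}[{\bf Hard cascade}]\label{prop:hard}
There is an absolute constant $c>0$ with the following property. Let $K,J\ge1$ be integers, $K_j=2^jK$ and $0<R\le1$. Let $h_j,W_j>0$, for $0\le j<J$, satisfy
\begin{equation}\label{budget}
\sum_jW_j\le\frac R{16},\qquad W_j\ge100Jh_j,\qquad W_jh_j^{-q}>4^mK_j .
\end{equation}
Then there is a random finite-dimensional cascade satisfying Assumption~\ref{ass}, in which $Z_1$ has radius at most $R$ and $f_1$ is $cK^{-2}$-strongly convex, such that for every simultaneous scheme one of the following holds with probability at least $1-1/K$:
\begin{enumerate}
\item[\rm(i)] $\gap(z_k)\ge ch_j$ for some $j<J$ and some $k\in(K_j,K_{j+1}]$;
\item[\rm(ii)] $\gap(z_{K_J})\ge cR^2/K^2$.
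\end{enumerate}
\end{proposition}
\begin{proof}
We construct a cascade whose sets have radius at most $\sqrt3$ and whose Lipschitz constants are absolute. Halving the sets and scaling the data by an absolute constant then gives Assumption~\ref{ass} and multiplies all gaps by an absolute constant.

\smallskip\noindent\emph{Step 1: the learning levels.}
Let $\tilde g$ be the function (S) for a single lock with $N=4K$ and $a=\frac12(N+1)^{-2}$, plus $\frac a{20}\|\cdot\|^2$. Let $Z_1$ be the ball of radius $R$ and let $f_1(\theta)=R^2\tilde g(\theta/R)$. The other levels depend on the profile only through $s=(s_1,\dots,s_n)$, where
\[
s_1=N^{-1/2}\sum_{l>2K}\ip{e_l}{z^1},\qquad s_i=z^i\in Z_i=[-1,1]\quad(2\le i\le n).
\]
If $s_1\le R/8$, then $\ip{e_l}{z^1}\le R/(4\sqrt N)$ for some $l>2K$. So for small $\eta$, Lemma~\ref{lem:lock}(b) gives
\begin{equation}\label{far}
s_1\le R/8\quad\Longrightarrow\quad\gap_1(z)\ge\frac{R^2}{20(4K+1)^2}.
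\end{equation}

Let $\sigma_0=R/16$ and $\sigma_{j+1}=\sigma_j+W_j$, and call $[\sigma_j,\sigma_{j+1}]$ the $j$th \emph{slab}. Its \emph{core} consists of its points at distance at least $h_j$ from both ends. Let $\omega_j$ equal one on the core, vanish outside the slab, and be linear in between. The intermediate levels are
\[
f_{i+1}(x;s)=-x\sum_j\omega_j(s_1)\Lambda_{h_j}(s_i),\qquad1\le i<n.
\]

\smallskip\noindent\emph{Step 2: the last level.}
The set $Z_m$ is a product of balls, with a separate problem on each. Its gap is thus the sum of their gaps. For type (V), a linear objective below stands for its gradient.

\emph{Locks.} The first ball has radius one. For each $j$, take the nodes $\nu$ of mesh $h_j$ with $\nu_1$ in the middle third of slab $j$. Give each such node a lock with
\[
N_j+1=\lfloor h_j^{-\alpha}\rfloor,\qquad a_\nu(s)=\big(h_j/2-\|s-\nu\|_\infty\big)_+,
\]
and use the problem of Lemma~\ref{lem:lock} of the required type. The loads are 1-Lipschitz in $s$, and at most one is positive at any $s$.

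\emph{Tolls.} These penalize short jumps. Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise. For $\mu\in(\frac{h_j}{40}\mathbb Z)^n$, let
\[
\varphi_{j\mu}(s)=\prod_i\chi\big(40(s_i-\mu_i)/h_j\big).
\]
Keep those $\mu$ for which $|\mu_i|\le2$ for all $i$ and $\varphi_{j\mu}$ vanishes when $s_1$ is outside slab $j$. On a second unit ball, the objective is
\[
\sum_{j,\mu}h_j\varphi_{j\mu}(s)\ip{e_{j\mu}}x,
\]
with orthonormal $e_{j\mu}$. The curve $t\mapsto(\chi(t-l))_{l\in\mathbb Z}$ lies on the unit sphere and has speed $\pi/2$. Hence $\sum_\mu\varphi_{j\mu}^2=1$ when $s_1$ is in core $j$. The partial derivatives of the tensor product of $n$ such curves are orthogonal, so the gradient of the objective is $20\pi$-Lipschitz in $s$.

\emph{Fences.} These penalize long jumps. For each $j$, take a ball of radius $J^{-1/2}$ with the objective $\sqrt J\,h_j\psi_j(s_1)\ip{e'_j}x$, where $e'_j$ is a unit vector. The function $\psi_j$ is zero up to $\sigma_j+0.7W_j$, one from $\sigma_j+0.8W_j$ on, and linear in between. By \eqref{budget}, the joint gradient of the fences has norm at most one and is 1-Lipschitz in $s$.

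All loads, and all coefficients of the intermediate levels, tolls and fences, vanish for $s_1\le\sigma_0$. We now fix $\eta$ so small that all the errors $o(1)$ in this proof are negligible.

\smallskip\noindent\emph{Step 3: hiding the vectors.}
Draw every lock, toll and fence vector independently and uniformly from the unit sphere of its own $D$-dimensional coordinate subspace. Consider a \emph{shadow run} of the scheme, in which all formulas are evaluated with the undisclosed vectors replaced by zero. Vectors are disclosed by the following rules.
\begin{itemize}
\item A query to level 1 discloses the next vector of its lock, in the order $e_0,e_1,\dots$. The remaining ones are disclosed at the end of round $K$.
\item A query to level $m$ discloses each toll or fence vector whose coefficient is nonzero at the queried parameter. It also discloses the next vector of each lock whose load is positive at this query or was positive at an earlier one.
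\end{itemize}
Disclosure occurs after the query is chosen and before it is answered.

The points published or queried before a vector $e$ is disclosed do not depend on $e$. By Chebyshev's inequality, each such point $y$ has $|\ip ey|>\eta$ with probability at most $3/(D\eta^2)$. The numbers of vectors and of points up to round $K_J$ do not depend on $D$. So for large $D$, with probability at least $1-1/K$, all these inner products are at most $\eta$ in modulus.

We work on this event. Then $|s_1|=o(1)<\sigma_0$ in the first $K$ rounds. By Lemma~\ref{lem:lock}(a) and induction on the queries, every shadow answer equals the true answer. The shadow run is therefore the true run.

\smallskip\noindent\emph{Step 4: a slab cannot be crossed in time.}
Suppose that
\begin{equation}\label{good}
\gap(z_k)\le h_j/100\qquad\text{for all }j<J\text{ and }K_j<k\le K_{j+1}.
\end{equation}
We show by induction on $j$ that every point published up to round $K_j$ has $s_1\le\sigma_j$. Step 3 gives this for $j=0$.

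Assume it for $j$, and write $h,W,N,\sigma$ for $h_j,W_j,N_j,\sigma_j$. Any point in core $j$ that is published by round $K_{j+1}$ is published after round $K_j$. By \eqref{good}, it is admissible for the mesh $h$.

For a node $\nu$ of this slab, let $T_\nu$ be the first round in which the published point is not before $\nu$. Suppose that $T_\nu\le K_{j+1}$, and let $s$ be that point. We claim that $s$ lies in the gate of $\nu$.

All earlier points have first coordinate at most $\nu_1+h/10\le\sigma+0.7W$, so $e'_j$ is undisclosed. If $s_1\ge\sigma+0.8W$, the fence would contribute $h-o(1)$ to the gap, contrary to \eqref{good}. Thus
\[
\nu_1-h/10\le s_1<\sigma+0.8W .
\]
Likewise, if all toll vectors with $\varphi_{j\mu}(s)\ne0$ were undisclosed, the tolls would contribute $h-o(1)$. So one such $\varphi_{j\mu}$ is nonzero at an earlier published point $s'$, and $\|s-s'\|_\infty\le h/20$. Both points lie in the core and are admissible, and $s'$ is before $\nu$. Lemma~\ref{lem:gate}(a) proves the claim.

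In the gate, $a_\nu(s)\ge0.4h$. By Lemma~\ref{lem:lock}(b) and \eqref{good}, the last vector of this lock was disclosed before round $T_\nu$. Let $t_\nu$ be the first round in which $a_\nu$ is positive at the published point. At most two vectors of the lock are disclosed per round, so
\[
T_\nu\ge t_\nu+(N+1)/2 .
\]
The point published in round $t_\nu$ lies in the core, so $t_\nu>K_j$ and the point is admissible. By Lemma~\ref{lem:gate}(b), it is beyond every node $\nu^-$ that precedes $\nu$. Hence $T_{\nu^-}\le t_\nu$. The locks must therefore be opened one after another.

The slab has at least $W(4h)^{-n}$ nodes, and $N+1\ge h^{-\alpha}/2$. If its last node $\nu$ had $T_\nu\le K_{j+1}$, we would obtain
\[
K_j=K_{j+1}-K_j\ge W(4h)^{-n}\,h^{-\alpha}/4=4^{-m}Wh^{-q},
\]
contrary to \eqref{budget}. So all points published up to round $K_{j+1}$ are before the last node, and they have $s_1\le\sigma_{j+1}$. This completes the induction.

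In round $K_J$ we thus have $s_1\le\sigma_J\le R/8$, and \eqref{far} gives (ii). If \eqref{good} fails, then (i) holds.
\end{proof}

\subsection{Optimality of the rates}
We now show that Theorem~\ref{thm:upper} cannot be improved, either uniformly or on individual instances.

\begin{theorem}[{\bf The price of simultaneous learning}]\label{thm:lower}
Fix $m\ge2$ and the type of the last level, and let $\eps_k=(k\ln k)^{-1/q}$.
\begin{enumerate}
\item[\rm(a)] There is an absolute constant $c_0>0$ with the following property. For every large $K$, there is a random finite-dimensional cascade satisfying Assumption~\ref{ass} on which every simultaneous scheme has, with probability at least $1-1/K$,
\[
\gap(z_k)\ge c_0\eps_k\qquad\text{for some }k\in(K,2K^{2q+1}].
\]
\item[\rm(b)] For every positive sequence $\rho_k=o(\eps_k)$, there is a random cascade satisfying Assumption~\ref{ass}, with compact sets in $\ell^2$, on which every simultaneous scheme has
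\[
\limsup_{k\to\infty}\ \gap(z_k)/\rho_k=\infty\qquad\text{almost surely.}
\]
In particular, each scheme fails in this way on some fixed cascade.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Proposition~\ref{prop:hard} with
\[
R=1,\qquad J=\lceil2q\log_2K\rceil,\qquad W_j=\frac1{16J},\qquad h_j=\frac{\eps_{K_j}}{200}.
\]
The first two conditions of \eqref{budget} hold for large $K$. For large $K$ we also have $J\le3q\ln K$. Since $m\le q+\frac12$ and $q\ge\frac32$,
\[
W_jh_j^{-q}\ge\frac{200^q}{48q}K_j>4^mK_j .
\]
In case (i), the gap is at least $c\eps_k/200$. In case (ii), it is at least $cK^{-2}\ge c\eps_{K_J}$, because $K^{2q+1}\le K_J\le2K^{2q+1}$.

(b) For $l\ge1$, choose a large $K^{(l)}\ge2^l$ such that $4^{-l}c_0\eps_k\ge l\rho_k$ for all $k\ge K^{(l)}$. Draw the corresponding cascades of part (a) independently, and form their product:
\[
Z_i=\prod_l2^{-l}Z_i^{(l)},\qquad f_i(x;p)=\sum_l4^{-l}f_i^{(l)}(2^lx_l;2^lp_l).
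\]
For all three types, the $l$th component of the oracle is $2^{-l}G_i^{(l)}(2^lx_l;2^lp_l)$. The data of the factors are uniformly bounded at $x=0$, so the series converge, and Assumption~\ref{ass} is inherited. The gap of the product is at least $4^{-l}$ times the gap of factor $l$.

By treating the other factors as part of the seed, a scheme for the product becomes a simultaneous scheme for factor $l$. So with probability at least $1-2^{-l}$, there is $k>K^{(l)}$ with $\gap(z_k)\ge l\rho_k$. The Borel--Cantelli lemma gives the claim, and Fubini's theorem gives the fixed cascade.
\end{proof}

The same construction shows that Theorem~\ref{thm:growth} is tight when $r>2q$. In this range $b<1/(q-1)$, so learning is no longer free.

\begin{theorem}[{\bf Sharp growth threshold}]\label{thm:threshold}
Let $r>2q$, $\lambda>0$ and $b=r/((r-2)q)$. There is $c_1=c_1(m,r,\lambda)>0$ with the following property. For every large $K$, there is a random cascade satisfying Assumptions~\ref{ass} and~\ref{ass:growth} on which every simultaneous scheme has, with probability at least $1-1/K$, $\gap(z_k)\ge c_1k^{-b}$ for some $k\in(K,2K^{2q+1}]$.
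\end{theorem}
\begin{proof}
Let $\beta=2/(r-2)$. Then $bq=1+\beta$, and $r>2q$ is equivalent to $b>\beta$. Apply Proposition~\ref{prop:hard} with $J$ as before and
\[
R=\kappa K^{-\beta},\qquad W_j=(1-2^{-\beta})2^{-j\beta}R/16,\qquad h_j=\kappa'K_j^{-b}.
\]
Strong convexity gives
\[
f_1(\theta)-f_1(\theta^*)\ge\tfrac c2K^{-2}(2R)^{2-r}\|\theta-\theta^*\|^r=\tfrac c2(2\kappa)^{2-r}\|\theta-\theta^*\|^r,
\]
so Assumption~\ref{ass:growth} holds for small $\kappa$.

The first condition of \eqref{budget} is clear, and the second holds for large $K$ since $b>\beta$. The third holds for small $\kappa'$, because $W_jh_j^{-q}$ is a constant multiple of $(\kappa')^{-q}K_j$. Case (i) gives the claim directly. In case (ii), use $R^2K^{-2}=\kappa^2K^{-2bq}\ge\kappa^2K_J^{-b}$.
\end{proof}

\noindent{\bf Remark:} A method that may query at unpublished parameters can recover the classical rates. It runs the sequential approach privately with doubling horizons and jumps to each completed profile.

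The jumps are essential. Allow queries at arbitrary parameters, but measure the error by $\gap(z_k)+\|p^m_k-p^m_{k-1}\|$. In Step 4, the previous point then serves as $s'$, so no tolls or fences are needed. The gates are disjoint, so each takes at least one round even without a lock. Theorem~\ref{thm:lower} therefore holds for this error, with $q$ replaced by $m-1$ and a smaller constant. The exponential dependence on the depth thus persists under unrestricted oracle access for methods whose estimates change gradually.

\section{The joint gradient scheme}\label{sec:joint}
Algorithm~\ref{alg:joint} runs all levels on the same time scale. We show that each level then halves the exponent of the rate.

\begin{theorem}[{\bf Exact rate of Algorithm~\ref{alg:joint}}]
Let Assumption~\ref{ass} hold with all levels of type {\rm(S)}.
\begin{enumerate}
\item[\rm(a)] Algorithm~\ref{alg:joint} satisfies $\gap(z_k)\le C_mk^{-1/2^{m-1}}$ for $k\ge2$, where $C_m$ depends only on $m$.
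\item[\rm(b)] For every $K$, there are a cascade with blocks of dimension at most two and a starting point such that $\gap(z_k)\ge\frac18K^{-1/2^{m-1}}$ for all $k\le K$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix a level with iterates $x_k$, and put
\[
d_k=\|x_{k+1}-x_k\|,\qquad D_k=\|p_{k+1}-p_k\|,\qquad \delta_k=\sup_u\Gamma(x_{k+1},u;p_k).
\]
The projected gradient step satisfies
$\Gamma(x_{k+1},u;p_k)\le\ip{x_k-x_{k+1}}{x_k-u}-\frac12d_k^2$
and is a nonexpansive function of $x_k$. Together with \eqref{lip} and \eqref{drift}, this gives
\begin{equation}\label{rec}
\delta_k\le2d_k,\qquad\delta_{k+1}+\tfrac12d_{k+1}^2\le\delta_k+2D_k,\qquad d_{k+1}\le d_k+D_k .
\end{equation}

Suppose that $D_k\le Ak^{-2t}$ with $0<t\le1$. By \eqref{rec}, $\delta_{k+1}+\delta_{k+1}^2/8\le\delta_k+2Ak^{-2t}$. Induction gives $\delta_k\le Ck^{-t}$ for any $C\ge4$ with $C^2/32\ge C+2A$. The gap of the level in round $k+1$ is at most $\delta_k+2D_k=O(k^{-t})$.

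Next, sum the middle inequality of \eqref{rec} over the $\lceil k^t/2\rceil$ rounds ending at $k$. This gives $\sum d_j^2=O(k^{-t})$, so one of these rounds has $d_j=O(k^{-t})$. The last inequality of \eqref{rec} then gives $d_k=O(k^{-t})$.

Level 1 has $D_k=0$, so we may take $t=1$ there. By induction on the level, we may take $t=2^{1-i}$ at level $i$.

(b) Let $Z_1=[-1,1]$ and $f_1(x)=-x/K$, and let the other sets be the unit disc in $\mathbb C$. Put $\zeta^1=e^{{\rm i}z^1}$ and $\zeta^j=z^j$ for $j\ge2$. With $\omega_1=1/K$, define
\[
n_j=\lfloor\omega_j^{-1/2}\rfloor,\qquad\omega_{j+1}=n_j\omega_j,\qquad
f_{j+1}(x;p)=-\big\langle(e^{{\rm i}\omega_{j+1}}-1)(\zeta^j)^{n_j},\,x\big\rangle .
\]
Condition \eqref{lip} holds because $\omega_{j+1}n_j\le1$. Substitution shows that $z^1_k=k/K$ and $z^j_k=e^{{\rm i}\omega_jk}$ form a run of Algorithm~\ref{alg:joint} for $k\le K$.

The value of $f_m$ at $z^m_k$ is $1-\cos\omega_m\ge0$, while its minimum is $-|e^{{\rm i}\omega_m}-1|\le-\omega_m/2$. Finally, $4\omega_{j+1}\ge\sqrt{4\omega_j}$ gives $\omega_m\ge\frac14K^{-1/2^{m-1}}$.
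\end{proof}

\section{Concluding remarks}
For a smooth convex cascade of depth $m$, the sequential approach reaches accuracy $\eps$ at a prescribed time of order $m\eps^{-1/2}$. A simultaneous scheme that keeps improving without losing accuracy needs time of order $\eps^{-(m-1/2)}/\ln(1/\eps)$, and this is attained. The joint gradient scheme needs time of order $\eps^{-2^{m-1}}$. For a single learning problem, the absence of degradation found in~\cite{AS} extends to the accelerated rate exactly when the growth exponent satisfies $r\le3$.

The lower bounds of Section~\ref{sec:lower} concern guarantees that hold at all late rounds. They do not bound the time average of the gap or its expectation at a given round. They also use large dimension, and we have not determined the optimal rates in fixed dimension. Under uncoupled gradient feedback, Corollary~\ref{cor:game} settles the exponent, but the exact logarithmic factor remains open.

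\end{document}
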